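\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Young Diagrams of Maximum Dimension\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which Young diagram with $n$ cells has the most standard tableaux, and so gives a largest
irreducible representation of the symmetric group? Exhaustive search answers this in time
$e^{\Theta(\sqrt n)}$. We give an exact algorithm that runs in quasi-polynomial time, even when
the cells carry arbitrary weights. We also show that, under the exponential time hypothesis,
the weighted problem has no polynomial time algorithm.
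\end{abstract}

\section{Introduction}

Let $\Lambda$ be a Young diagram with $|\Lambda|=n$ cells, row lengths $\lambda_i$ and column
lengths $\lambda^*_j$. The {\em hook length} of a cell $(i,j)\in\Lambda$ is
$h(i,j)=\lambda_i-i+\lambda^*_j-j+1$. The {\em dimension} of $\Lambda$ is the number of its
standard tableaux, which is also the degree of the corresponding irreducible representation of
$S_n$. By the hook formula, see \cite[Section 7.21]{Sta},
$$\dim\Lambda\ =\ \frac{n!}{\prod_{(i,j)\in\Lambda}h(i,j)}\ .$$

Onn \cite{Onn} showed that $\sum_i f(\lambda_i)+\sum_j f^*(\lambda^*_j)$ can be minimized over
diagrams with $n$ cells in polynomial time for any $f,f^*:[n]\to\Z$, by viewing the boundary of
a diagram as a path in a small directed graph. The dimension is not an objective of this kind:
each hook ties a row to a column, so distant parts of the boundary interact. The following
problem combines the two.

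\vskip.2cm\noindent{\bf Dimension Optimization over Young Diagrams.}
Given $n$ and weights $w:[n]^2\to\Q_{>0}$, find a Young diagram $\Lambda$ with $n$ cells for
which $\dim\Lambda\cdot\prod_{(i,j)\in\Lambda}w(i,j)$ is maximum.

\vskip.2cm
For $w\equiv1$ the optimal value is the largest degree $D(n)$ of an irreducible representation
of $S_n$.

\begin{example}
Let $w\equiv1$. For $n=14$ the partition $(6,4,2,1,1)$ is optimal and $D(14)=69498$.
For $n=15$ the partition $(5,4,3,2,1)$ is optimal and $D(15)=292864$, see \cite{McK}. Removing a
cell from the latter gives dimension $48048$, $64064$ or $68640$. So an optimal diagram need not
contain an optimal diagram with one cell less.
\end{example}

The computation of $D(n)$ goes back to Bivins, Metropolis, Stein and Wells \cite{BMSW} in 1954,
and to Baer and Brock \cite{BB}. McKay \cite{McK} reached $n=75$, and Vershik and Pavlov
\cite{VP} reached $n=130$ by listing all diagrams. Much larger $n$ have been treated by
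heuristics with no guarantee of optimality, see \cite{DS} and the references there; the lack of
an algorithm is pointed out in \cite[Section 4]{Cra}. Vershik and Kerov \cite{VK} proved that
$D(n)=\sqrt{n!}\,e^{-\Theta(\sqrt n)}$, and Aggarwal and Elboim \cite{AE} recently proved that
$D(n)=\sqrt{n!}\,e^{-(c+o(1))\sqrt n}$ for a constant $c$. As far as we know, the only published
exact method is a search through the $e^{\Theta(\sqrt n)}$ diagrams. Our main result is the
following.

\begin{theorem}\label{main}
Dimension optimization over Young diagrams can be solved exactly and deterministically in time
$n^{O(\log^4n)}$ times a polynomial in the binary length of $w$. In particular, $D(n)$ and a
diagram attaining it can be computed in time $n^{O(\log^4n)}$.
\end{theorem}

For general weights, quasi-polynomial cannot be improved to polynomial under a standard
assumption. The {\em exponential time hypothesis} (ETH) of \cite{IP} states that for some
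$\delta>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\delta v})$.

\begin{theorem}\label{lower}
Assuming ETH, dimension optimization over Young diagrams cannot be solved in time polynomial in
$n$ and the binary length of $w$.
\end{theorem}

So under ETH the problem is neither polynomial time solvable nor NP-hard. Theorem \ref{lower}
does not apply to $w\equiv1$, and we do not know whether $D(n)$ can be computed in time
polynomial in $n$ for all $n$. We do get polynomial time for a set of sizes with small gaps.

\begin{theorem}\label{poly}
Given $n\geq2$, one can find in time polynomial in $n$ an integer $n'$ with
$n-\sqrt{2n}<n'\leq n$ and a diagram with $n'$ cells of dimension exactly $D(n')$, and also a
diagram with $n$ cells of dimension $\Omega(n^{-1/8})\,D(n)$.
\end{theorem}

To prove Theorem \ref{main} we build the boundary step by step, as in \cite{Onn}. We summarize
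the part already built by a few rounded moments, as in the multipole method \cite{GR}, and keep
one partial solution for each summary, as in approximation schemes for the knapsack problem
\cite{IK}. This alone gives only an approximation. The new ingredient is Lemma \ref{few}, which
implies that along an optimal boundary the rounding can cause a wrong decision only
$O(\log^2n)$ times, so that all possible corrections can be tried. Its proof combines a
quantitative form of the log-supermodularity of $\dim\Lambda/|\Lambda|!$, a property proved by
Bj\"orner \cite{Bjo}, with a pigeonhole argument on subset sums familiar from integer
programming \cite{ES}. A related calculation with hooks, for moving single cells, appears in
\cite{DS}.

\section{Proof of Theorem \ref{main}}

All diagrams below lie in the square $[n]^2$, but they need not have $n$ cells. Define
$$H(\Lambda)=\sum_{(i,j)\in\Lambda}\ln h(i,j)\ ,\qquad
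E(\Lambda)=H(\Lambda)-\sum_{(i,j)\in\Lambda}\ln w(i,j)\ .$$
By the hook formula, our task is to minimize $E$ over diagrams with $n$ cells. Let
$\eps=1/(8n^2)$, and let $q\geq2$ be the least integer with $2^q>2n$.

We use two encodings of a diagram. Its {\em word} $x\in\{0,1\}^{2n}$ records its boundary from
the southwest to the northeast corner of the square, with $0$ for a step east and $1$ for a step
north. Every word with $n$ zeros and $n$ ones arises from exactly one diagram. Row $i$ gives a
one at position $b=\lambda_i+n+1-i$, and column $j$ gives a zero at position
$a=j+n-\lambda^*_j$. The cell $(i,j)$ is in the diagram if and only if $a<b$, and then
$h(i,j)=b-a$. Hence
\begin{equation}\label{quad}
H\ =\ \sum_{a<b}(1-x_a)\,x_b\ln(b-a)\ .
\end{equation}
The {\em profile} of the diagram is the function $d$ on $\{0,\dots,2n\}$ where $d(c)$ is the
number of its cells on the {\em diagonal} $n+j-i=c$. Adding a cell on diagonal $c$ moves a one
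from position $c$ to position $c+1$, so by induction on the number of cells,
\begin{equation}\label{prof}
x_1+\cdots+x_c\ =\ \min(c,n)-d(c)\ .
\end{equation}
A diagram meets each diagonal in an initial segment, so union and intersection of diagrams
correspond to pointwise maximum and minimum of profiles. We write $E(d)$ or $E(x)$ for
$E(\Lambda)$.

For real $r\geq2$ let $J(r)=2\ln r-\ln(r-1)-\ln(r+1)=-\ln(1-r^{-2})$, so that
\begin{equation}\label{Jbound}
\frac1{r^2}\ \leq\ J(r)\ \leq\ \frac1{r^2-1}\ \leq\ \frac2{r^2}\ .
\end{equation}
For functions $u,v$ on the diagonals whose supports are at distance at least $2$, let
$$\ip uv\ =\ \sum_{c,c'}u(c)\,v(c')\,J(|c-c'|)\ .$$

\begin{lemma}\label{inter}
Let $d,d+u_1,\dots,d+u_m$ be profiles, where the supports of the $u_j$ are at pairwise distance
at least $2$. Then $d+\sum_ju_j$ is a profile, and
$$E\Big(d+\sum_ju_j\Big)-E(d)\ =\ \sum_j\big(E(d+u_j)-E(d)\big)\ -\ \sum_{j<l}\ip{u_j}{u_l}\ .$$
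\end{lemma}

\begin{proof}
By (\ref{prof}), adding $u_j$ to the profile adds $\delta_j=\sum_cu_j(c)(e_{c+1}-e_c)$ to the
word, where the $e_c$ are the unit vectors. The $\delta_j$ have disjoint supports and zero sums,
so adding all of them gives again a word with $n$ zeros and $n$ ones. The weights contribute to
$E$ a sum of functions of the individual values $d(c)$, so their changes add up. The function
(\ref{quad}) is quadratic in $x$, so its total change is the sum of the individual changes plus,
for each $j<l$, the mixed term $-\sum_{a\neq b}\delta_j(a)\delta_l(b)\ln|a-b|$. Substituting the
expressions for $\delta_j$ and $\delta_l$ shows that this term is $-\ip{u_j}{u_l}$.
\end{proof}

Let $d$ and $d+u$ be any two profiles, and write $u=u^+-u^-$ with $u^\pm=\max(\pm u,0)$. By
(\ref{prof}), consecutive values of $u$ differ by at most $1$, so the supports of $u^+$ and
$u^-$ are at distance at least $2$. The union and intersection of the two diagrams have profiles
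$d+u^+$ and $d-u^-$. So Lemma \ref{inter}, applied to $u^+$ and $-u^-$, gives
\begin{equation}\label{uncross}
E(d+u^+)+E(d-u^-)\ =\ E(d)+E(d+u)-\ip{u^+}{u^-}\ .
\end{equation}

Fix an optimal diagram with $n$ cells, with word $x$ and profile $d$. Call an interval
$I\subseteq[2n]$ {\em ambiguous} if some diagram with $n$ cells has a word $x'\neq x$ which
agrees with $x$ outside $I$ and satisfies $E(x')\leq E(x)+\eps$. By (\ref{uncross}), the union
and intersection of these two diagrams are on average better than the optimum, but they have the
wrong numbers of cells. With many ambiguous intervals, the errors in the number of cells can be
made to cancel. This gives the key lemma.

\begin{lemma}\label{few}
There are no $18q^2$ pairwise disjoint ambiguous intervals.
\end{lemma}

\begin{proof}
Suppose there are. Then for some $\ell\in\{2,4,\dots,2^q\}$, at least $18q$ of them satisfy
$\ell/2\leq|I|<\ell$. Taking every ninth of these from left to right, we get intervals
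$I_1,\dots,I_{2q}$ such that the distance between $I_j$ and $I_l$ is at least $4\ell|j-l|$.

Let $d+u_j$ be the profile of a diagram witnessing that $I_j$ is ambiguous. By (\ref{prof}),
$u_j$ is supported in $I_j$. It is nonzero and has sum zero, so $u_j^+$ and $u_j^-$ have the
same sum $p_j$, and $1\leq p_j\leq n$. By (\ref{uncross}), (\ref{Jbound}) and
$\eps\leq1/(2|I_j|^2)$,
\begin{equation}\label{gain}
E(d+u_j^+)+E(d-u_j^-)-2E(d)\ \leq\ \eps-\frac{p_j^2}{|I_j|^2}\ \leq\ -\frac{p_j^2}{2\ell^2}\ .
\end{equation}
For $j\neq l$ and any choice of the two signs, (\ref{Jbound}) gives
\begin{equation}\label{loss}
0\ \leq\ \ip{u_j^\pm}{u_l^\pm}\ \leq\ \frac{p_jp_l}{8\ell^2(j-l)^2}\ .
\end{equation}

The subset sums of $p_1,\dots,p_{2q}$ take at most $2qn+1<4^q$ values. So two distinct subsets
have the same sum, and by removing their common elements we get disjoint nonempty sets
$A,B\subseteq[2q]$ with $\sum_{j\in A}p_j=\sum_{l\in B}p_l$. By Lemma \ref{inter},
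$$d'=d+\sum_{j\in A}u_j^+-\sum_{l\in B}u_l^-\qquad\mbox{and}\qquad
d''=d-\sum_{j\in A}u_j^-+\sum_{l\in B}u_l^+$$
are profiles, and both diagrams have exactly $n$ cells. Expand $E(d')$ and $E(d'')$ by the same
lemma. Pairs inside $A$ or inside $B$ contribute nonpositive mixed terms, so (\ref{gain}) and
(\ref{loss}) give
\begin{align*}
E(d')+E(d'')-2E(d)\ &\leq\ -\sum_{j\in A\cup B}\frac{p_j^2}{2\ell^2}
\ +\sum_{j\in A,\,l\in B}\frac{2p_jp_l}{8\ell^2(j-l)^2}\\
&\leq\ \Big(-\frac12+\frac{\pi^2}{24}\Big)\sum_{j\in A\cup B}\frac{p_j^2}{\ell^2}\ <\ 0\ .
\end{align*}
Here we used $2p_jp_l\leq p_j^2+p_l^2$ and $\sum_{l\neq j}(j-l)^{-2}\leq\pi^2/3$. So $d'$ or
$d''$ is strictly better than $d$, which is a contradiction.
\end{proof}

Next we summarize initial parts of the boundary. A {\em prefix} is a binary word $y$ with at
most $n$ zeros and at most $n$ ones. In any diagram whose word starts with $y$, the ones of $y$
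correspond to the bottom rows of the square, and the cells of these rows and their hook lengths
are determined by $y$. Let $\nu(y)$ be the number of these cells, and let $E(y)$ be their
contribution to $E$.

Let $y$ have length $t$. For $k\in[q]$ let $Z_k$ be the set of positions $a$ with $y_a=0$ and
$2^{k-1}\leq t+1-a<2^k$. For $a\in Z_k$ let $\xi_a=1-(t+1-a)/2^k$, so that $0<\xi_a\leq1/2$.
The {\em signature} of $y$ consists of $\nu(y)$ and the integers
$$\Big\lfloor2^{6q}\sum_{a\in Z_k}\xi_a^{\,r}\Big\rfloor\ ,\qquad k=1,\dots,q\ ,\quad
r=0,\dots,6q\ .$$
For each $t$, the number of signatures is at most
$W=(n^2+1)(2^{6q}n+1)^{q(6q+1)}=2^{O(q^3)}$.

\begin{lemma}\label{sign}
Let $y,y'$ be prefixes with the same length and signature, and with $E(y')\leq E(y)$. If the
concatenation $yz$ is the word of a diagram with $n$ cells, then so is $y'z$, and
$E(y'z)\leq E(yz)+\eps$.
\end{lemma}

\begin{proof}
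The entries with $r=0$ determine each $|Z_k|$, so $y$ and $y'$ have equally many zeros and
equally many ones. Hence $y'z$ is the word of a diagram, and the rows corresponding to the ones
of $z$ consist of the same cells in both diagrams. As $\nu(y)=\nu(y')$, both diagrams have $n$
cells. Let $t$ be the length of $y$, and for $b>t$ put
$P_y(b)=\sum_{a\leq t,\,y_a=0}\ln(b-a)$. By (\ref{quad}),
$$E(y'z)-E(yz)\ =\ E(y')-E(y)+\sum_b\big(P_{y'}(b)-P_y(b)\big)\ ,$$
where $b$ runs over the at most $n$ positions after $t$ at which $yz$ has a one.

Fix $b>t$, and let $B_k=b-t-1+2^k$ and $\rho_k=2^k/B_k\in(0,1]$. For $a\in Z_k$ we have
$b-a=B_k(1-\rho_k\xi_a)$, so
$$P_y(b)\ =\ \sum_{k=1}^q\Big(|Z_k|\ln B_k-\sum_{r\geq1}\frac{\rho_k^r}r
\sum_{a\in Z_k}\xi_a^{\,r}\Big)\ .$$
The terms $|Z_k|\ln B_k$ are the same for $y$ and $y'$. Each of the $6q^2$ terms with
$1\leq r\leq6q$ differs by at most $2^{-6q}$. For each of the two prefixes, the terms with
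$r>6q$ add up to a number between $0$ and $2^{-6q}n$. Therefore
$$E(y'z)-E(yz)\ \leq\ n\,(6q^2+n)\,2^{-6q}\ \leq\ 2^{q-1}\,2^{3q}\,2^{-6q}\ =\ \frac1{2\cdot4^q}
\ <\ \eps\ .\qedhere$$
\end{proof}

We can now give the algorithm. A {\em sweep} from a prefix $y$ of length $s$ starts with the
list $L_s=\{y\}$, and does the following for $t=s+1,\dots,2n$. It generates all prefixes
obtained by appending one letter to a member of $L_{t-1}$. For each signature occurring among
them, it puts in $L_t$ one such prefix with least $E$, and it discards the others. The output of
the sweep consists of $y$ and all generated prefixes, {\em including the discarded ones}. It has
at most $4nW+1$ members.

Let $K=18q^2$, and let $Y_0$ consist of the empty prefix. For $i=1,\dots,K$, sweep from every
member of $Y_{i-1}$, and let $Y_i$ be the union of the outputs. Among the members of $Y_K$ that
are words of diagrams with $n$ cells, return one with least $E$.

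\vskip.2cm
To prove correctness we show that the optimal word $x$ is in $Y_K$. Suppose not. Since
$Y_0\subseteq\cdots\subseteq Y_K$, no sweep generates $x$. Let $t_i$ be the length of the
longest initial segment of $x$ in $Y_i$. For $i\in[K]$, consider the sweep from
$x_1\cdots x_{t_{i-1}}$. As it does not generate $x$, it generates and discards
$y=x_1\cdots x_t$ for some $t>t_{i-1}$. Then $y\in Y_i$, so $t\leq t_i$. The prefix $y'\neq y$
kept in place of $y$ has the same signature, satisfies $E(y')\leq E(y)$, and starts with
$x_1\cdots x_{t_{i-1}}$. By Lemma \ref{sign}, the word $y'x_{t+1}\cdots x_{2n}$ shows that the
interval $\{t_{i-1}+1,\dots,t_i\}$ is ambiguous. These $K$ intervals are pairwise disjoint,
contrary to Lemma \ref{few}.

Finally, $|Y_K|\leq(4nW+1)^K=2^{O(q^5)}=n^{O(\log^4n)}$. Signatures are computed in rational
arithmetic. Values of $E$ are compared exactly by comparing the numbers $e^{E(y)}$, which are
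rationals of length polynomial in the input. This proves Theorem \ref{main}.\qed

\vskip.2cm
Three other choices of weights are of interest. First, put $f(0)=f^*(0)=0$ and
$w(i,j)=2^{f(j-1)-f(j)+f^*(i-1)-f^*(i)}$. The algorithm then minimizes
$\sum_if(\lambda_i)+\sum_jf^*(\lambda_j^*)-\log_2\dim\Lambda$. It only multiplies and compares
weights, so powers of two can be stored by their exponents, and $f,f^*$ may be given in binary.

Second, let $w(i,j)=N+j-i$ for $i\leq N$, and $w(i,j)=(N+n)^{-n}$ for $i>N$. By the hook content
formula \cite[Section 7.21]{Sta}, we obtain a largest irreducible polynomial representation of
$GL_N(\mathbb C)$ that is homogeneous of degree $n$.

Third, for $n\geq2$ the irreducible degrees of the alternating group $A_n$ are $\dim\Lambda$ for
$\lambda\neq\lambda^*$ and $\frac12\dim\Lambda$ for $\lambda=\lambda^*$. For each pair $i\neq j$,
run the algorithm with $w(i,j)=n!+1$, $w(j,i)=1/(n!+1)$ and all other weights $1$. This finds a
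diagram of largest dimension among those containing $(i,j)$ but not $(j,i)$, if there are any.
So the largest degree of $A_n$ can also be computed in time $n^{O(\log^4n)}$.

\section{Proof of Theorem \ref{lower}}

ETH implies that there is no constant $C$ such that, for every fixed $\kappa$, one can decide in
time $O(v^C)$ whether a graph with $v$ vertices has a clique of size $\kappa$. See \cite{CHKX}
and the reduction from 3-coloring in \cite[Section 14.4]{Cyg}, applied with a single large
$\kappa$. We fix $\kappa\geq2$ and reduce this clique problem to ours, in time bounded by a
polynomial in $v$ whose degree does not depend on $\kappa$. In this section, implied constants
may depend on $\kappa$ but exponents do not, and $v$ is assumed large in terms of $\kappa$.

Label the vertices greedily by distinct positive integers at most $N/2$, where
$N=\Theta(v^3)$, so that the sums $a+b$ of labels $a\leq b$ are all distinct. Take variables
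$t_i\in[N]$ for $i\in[\kappa]$ and $t_{ij}\in[N]$ for $1\leq i<j\leq\kappa$. Let $\Phi(t)$ be
$\sum_{i<j}(t_{ij}-t_i-t_j)^2$, plus the number of $t_i$ that are not labels, plus the number of
$t_{ij}$ that are not the sum of the two labels of an edge. Then $\Phi$ takes nonnegative
integer values, and it has a zero if and only if there is a clique of size $\kappa$. Renaming
the variables $t_1,\dots,t_k$, we can write
$$\Phi(t)\ =\ \sum_{j=1}^k\varphi_j(t_j)-\sum_{j<l}A_{jl}\,t_jt_l\ ,$$
where $\varphi_j=O(N^2)$, and where $k$ and the integers $A_{jl}$ depend only on $\kappa$.
The weights will supply the functions $\varphi_j$, and the hooks will supply the products
$t_jt_l$ by means of the next lemma.

\begin{lemma}\label{realize}
There are finite integer intervals $G_1,\dots,G_k$, with $|G_l|\geq2$, $\min G_1=3$ and
$\min G_l=\max G_{l-1}+2$ for $l>1$, and reals $\gamma_a\geq0$ for $a\in\bigcup_lG_l$, such that
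for all $l$ and all $j<l$,
$$\sum_{b\in G_l}(-1)^b\gamma_b=0\ ,\qquad
\sum_{a\in G_j}\sum_{b\in G_l}(-1)^{a+b}\gamma_a\gamma_b\,J(b-a)=A_{jl}\ .$$
Each $\gamma_a$ is a rational expression in logarithms of positive integers.
\end{lemma}

\begin{proof}
We construct $G_l$ by induction, and ensure that $\gamma_{b_0}>0$ for its prescribed least
element $b_0$. Let $\psi_0=1$ and $\psi_j(z)=\sum_{a\in G_j}(-1)^a\gamma_aJ(z-a)$ for
$1\leq j<l$. We claim that the vectors $V_b=(-1)^b(\psi_0(b),\dots,\psi_{l-1}(b))$, for integers
$b\geq b_0$, generate $\R^l$ as a convex cone.

If not, they lie in a closed halfspace through the origin. So some nontrivial linear combination
$\psi$ of the $\psi_j$ has $(-1)^b\psi(b)\geq0$ for all $b\geq b_0$. This is impossible if
$\psi$ is a nonzero constant. Otherwise $\psi(z)=c_0+\sum_ac_aJ(z-a)$ with some $c_a\neq0$, and
$\psi'$ is a rational function with a pole at $a+1$ for the largest such $a$. Then $\psi$ is
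eventually strictly monotone, and so eventually has a constant nonzero sign. This is again
impossible, and the claim follows.

So $(0,A_{1l},\dots,A_{l-1,l})-V_{b_0}$ is a nonnegative combination of linearly independent
vectors $V_b$, with coefficients given by Cramer's rule. Adding $V_{b_0}$ gives the required
$\gamma_b$. Take for $G_l$ an interval with least element $b_0$ and at least two elements that
contains their support.
\end{proof}

Let $G=\bigcup_jG_j$ and $m=\max G$. Call $a$ a {\em link} if $a$ and $a+1$ lie in the same
$G_j$. Let $s$ be the number of links, number them by $g(a)\in\{0,\dots,s-1\}$, and put $Q=2^s$.
All these data depend only on $\kappa$. Choose positive multiples $\sigma_a$ of $Q$, for
$a\in G$, with
\begin{equation}\label{sigma}
\sigma_a=N^3\gamma_a+O(1)\ ,\qquad\sum_{a\in G_j}(-1)^a\sigma_a=0\quad\mbox{for all }j\ .
\end{equation}
To do so, round $N^3\gamma_a$ to a nearby positive multiple of $Q$, and then in each $G_j$
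increase one $\sigma_a$ with $a$ of the appropriate parity. Put $T=N\max_a\sigma_a=O(N^4)$ and
$L=mT^3$.

\vskip.2cm
Cut the quadrant into $L\times L$ {\em tiles}, indexed like cells by pairs $(a,b)$, and use
local coordinates $(i,j)\in[L]^2$ in each tile. Let $\Lambda_0$ be the union of the tiles with
$a+b\leq m$. Let $S_a$ be the tile $(a,m+1-a)$. Let $R_a$ be the tile $(a+1,m+1-a)$, which is
just below $S_a$ and just right of $S_{a+1}$. We define disjoint sets of cells called
{\em blocks}.
\begin{itemize}
\item For $a\in G$ and $x\in[N]$, {\em layer} $x$ of $S_a$ is the block of its cells with
$(x-1)\sigma_a<\min(i,j)\leq x\sigma_a$.
\item For a link $a$ and $x,y\geq1$ with $x+y\leq N+1$, block $(x,y)$ of $R_a$ is the rectangle
given by $(x-1)\sigma_a<j\leq x\sigma_a$ and $(y-1)\sigma_{a+1}<i\leq y\sigma_{a+1}$. If
$x+y=N+1$, we omit from it the last $2^{g(a)}$ cells of its last row, and call the block
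{\em marked}.
\item The first row of $S_1$ is cut into blocks of $Q$ consecutive cells.
\end{itemize}
The size of every unmarked block is divisible by $Q$. Every block has a northwest cell, its
{\em root}, which lies in each diagram meeting the block.

For $t\in[N]^k$ and $a\in G_j$, let $x_a=t_j$ if $a$ is even and $x_a=N+1-t_j$ if $a$ is odd.
Put
$$\tau_a=\sigma_ax_a\ ,\qquad z(t)=\sum_{a\in G}\tau_a^2-\sum_{\mathrm{links}\ a}\tau_a\tau_{a+1}\ .$$
Then $z(t)$ is a multiple of $Q$ between $0$ and $mT^2$. Let $\Lambda(t)$ be the union of
$\Lambda_0$, the first $x_a$ layers of $S_a$ for each $a\in G$, the blocks $(x,y)$ of $R_a$ with
$x\leq x_a$ and $y\leq x_{a+1}$ for each link $a$, and the first $z(t)$ cells of the first row
of $S_1$. This is a Young diagram, and its number of cells is
$$|\Lambda_0|+\sum_{a\in G}(2L\tau_a-\tau_a^2)
+\sum_{\mathrm{links}\ a}(\tau_a\tau_{a+1}-2^{g(a)})+z(t)
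\ =\ |\Lambda_0|+2L\sum_{a\in G}\tau_a-(Q-1)\ .$$
By (\ref{sigma}) this number does not depend on $t$. We take it as $n$. Then $n=O(N^{24})$, and
all blocks lie in $[n]^2$.

\vskip.2cm
We first restrict the search to the diagrams $\Lambda(t)$. Call a function of $\Lambda$
{\em linear} if it is a constant plus a sum of integer costs over the cells of $\Lambda$. Let
$x_a(\Lambda)$ be the number of layers of $S_a$ whose root is in $\Lambda$. The following three
functions are linear.
\begin{itemize}
\item $P_1$ is $|\Lambda_0\setminus\Lambda|$, plus the number of cells of $\Lambda$ lying neither
in $\Lambda_0$ nor in a block, plus the sum over all blocks $B$ of
$|B|\cdot\mathbf 1[\mbox{the root of $B$ is in }\Lambda]-|B\cap\Lambda|$.
\item $P_2$ is the number of marked blocks whose root is in $\Lambda$.
\item $P_3$ is the sum of $x_a(\Lambda)+x_{a+1}(\Lambda)$ over all links $a$.
\end{itemize}

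\begin{lemma}\label{face}
Among diagrams with $n$ cells, the lexicographic minimizers of $(P_1,P_2,P_3)$ are exactly the
diagrams $\Lambda(t)$.
\end{lemma}

\begin{proof}
Each $\Lambda(t)$ has value $(0,s,s(N+1))$. Let $\Lambda$ have $n$ cells. Then
$P_1(\Lambda)\geq0$, with equality only if $\Lambda$ is the union of $\Lambda_0$ and some
blocks. Assume this, and let $\mu_a$ be the number of marked blocks of $R_a$ in $\Lambda$.
Counting cells modulo $Q$ gives
$$\sum_{\mathrm{links}\ a}\mu_a2^{g(a)}\ \equiv\ 2^s-1\pmod{2^s}\ .$$
Whenever the left side contains two equal powers of two, merge them, and drop the result if it
is $2^s$. This preserves the congruence and reduces the number of terms, and it ends with
$1+2+\cdots+2^{s-1}$. So $P_2(\Lambda)\geq s$, with equality only if all $\mu_a=1$. Assume this
too.

If $\Lambda$ contains block $(x,y)$ of $R_a$, then it contains all cells above that block and to
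its left, so $x_a(\Lambda)\geq x$ and $x_{a+1}(\Lambda)\geq y$. Applying this to the marked
blocks gives $P_3(\Lambda)\geq s(N+1)$. If equality holds, then for every link $a$ the marked
block is $(x_a(\Lambda),x_{a+1}(\Lambda))$, and the blocks of $R_a$ in $\Lambda$ are exactly
those with $x\leq x_a(\Lambda)$ and $y\leq x_{a+1}(\Lambda)$. So $\Lambda$ agrees with some
$\Lambda(t)$ outside $S_1$. Since both have $n$ cells, they are equal.
\end{proof}

Next we compute $H(\Lambda(t))$. Write the profile of $\Lambda(t)$ as $d_0+u_0+u_1+\cdots+u_k$.
Here $d_0$ is the profile of $\Lambda_0$, the function $u_0$ counts the cells in $S_1$, and
$u_j$ counts the cells in the tiles $S_a$ and $R_a$ with $a\in G_j$. Since $u_0$ depends only on
$z(t)$ and $u_j$ only on $t_j$, Lemma \ref{inter} with $w\equiv1$ gives
$$H(\Lambda(t))\ =\ H(\Lambda_0)+U_0(z(t))+\sum_{j=1}^kU_j(t_j)
-\sum_{0\leq j<l\leq k}\ip{u_j}{u_l}\ ,$$
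where $U_j=H(d_0+u_j)-H(d_0)$.

Let $c_a$ be the diagonal through the center of $S_a$, so that $c_a-c_{a+1}=2L$. Let $\chi_a$ be
the indicator of the diagonals $c$ with $c_a-L<c\leq c_a+L$. For $r=b-a\geq2$, the double sum
defining $\ip{\chi_a}{\chi_b}$ telescopes:
$$\ip{\chi_a}{\chi_b}\ =\ 2\ln(2Lr)-\ln(2L(r-1))-\ln(2L(r+1))\ =\ J(b-a)\ .$$
For $|c-c_a|\leq L$, the first $x_a$ layers of $S_a$ have $\min(\tau_a,L-|c-c_a|)$ cells on
diagonal $c$. Also, $\Lambda(t)$ has at most $T^2$ cells in each $R_a$. So for $j\geq1$,
$$\Big\|u_j-\sum_{a\in G_j}\tau_a\chi_a\Big\|_1=O(T^2)\ ,\qquad\|u_j\|_1=O(LT)\ ,\qquad
\|u_0\|_1=O(T^2)\ .$$
The diagonals involved for different $j\in\{0,\dots,k\}$ are at distance at least $2L$, where
$J=O(L^{-2})$. As $T^2\cdot LT/L^2\leq1$, we get $\ip{u_0}{u_l}=O(1)$ and, for $1\leq j<l$,
$$\ip{u_j}{u_l}\ =\ \sum_{a\in G_j}\sum_{b\in G_l}\tau_a\tau_b\,J(b-a)+O(1)\ .$$
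For $a\in G_j$, the number $\tau_a$ is $(-1)^a\sigma_at_j$ plus a constant. So the last double
sum is an affine function of $t_j,t_l$ plus a multiple of $t_jt_l$. By (\ref{sigma}) and Lemma
\ref{realize}, the coefficient of $t_jt_l$ is $N^6A_{jl}+O(N^3)$. Absorbing $H(\Lambda_0)$ and
the affine functions into the $U_j$, we obtain
$$H(\Lambda(t))\ =\ U_0(z(t))+\sum_{j=1}^k\widetilde U_j(t_j)
-N^6\sum_{j<l}A_{jl}\,t_jt_l+O(N^5)\ .$$
The values of $U_0$ and $\widetilde U_j$ are explicit integer combinations of logarithms of
integers. They are polynomially bounded, and can be computed to within $O(1)$ in polynomial time.

Approximate the functions $-U_0/\ln2$ and $(N^6\varphi_j-\widetilde U_j)/\ln2$ to within $O(1)$
by integer valued functions. Place the successive differences of the first as costs on the roots
of the blocks of $S_1$. Place those of the $j$-th on the roots of the layers of $S_a$, for one
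even $a\in G_j$. With a suitable constant term, this defines a linear function $P_4$ such that
$$H(\Lambda(t))+P_4(\Lambda(t))\ln2\ =\ N^6\,\Phi(t)+O(N^5)\ .$$
Since $\Phi$ is integer valued and $N$ is large, every $t$ minimizing the left side minimizes
$\Phi$.

Finally, choose a polynomially bounded integer $X$ such that each of $P_2$, $P_3$ and
$P_4+H/\ln2$ varies by at most $X-1$ over diagrams with $n$ cells. Let $p(i,j)$ be the cost of
the cell $(i,j)$ in $X^3P_1+X^2P_2+XP_3+P_4$, and put $w(i,j)=2^{-p(i,j)}$. These weights have
polynomial binary length. By Lemma \ref{face}, a diagram with $n$ cells minimizing $E$ is
$\Lambda(t)$ for some $t$ minimizing $\Phi$, and so decides the clique problem. The degrees of
all polynomial bounds above are independent of $\kappa$. This proves Theorem \ref{lower}.\qed

\section{Proof of Theorem \ref{poly}}

For rational $\theta$, consider $F_\theta(\Lambda)=H(\Lambda)-\theta|\Lambda|$ on all diagrams
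in $[n]^2$. Identity (\ref{uncross}) holds for $F_\theta$ as well. Call $\Lambda$
{\em $\theta$-good} if $F_\theta(\Lambda)<\min F_\theta+\eps$, where $\eps=1/(8n^2)$ as before.

\begin{lemma}\label{good}
Any two $\theta$-good diagrams are nested, and differ by at most one cell in each row and in
each column.
\end{lemma}

\begin{proof}
If either assertion fails, we find two diagrams for which the sum of the values of $F_\theta$ is
smaller by at least $2\eps$, which is impossible. If the two diagrams are not nested, take their
union and intersection: in (\ref{uncross}) we have $\ip{u^+}{u^-}\geq1/(2n)^2=2\eps$.

For the second assertion, put $y_i=\lambda_i+n-i<2n$ for $i\in[n]$. Then, see
\cite[Lemma 7.21.1]{Sta},
$$H\ =\ \sum_i\ln y_i!\ -\ \sum_{i<j}\ln(y_i-y_j)\ .$$
Let the diagrams have vectors $y,y'$, and replace them by the diagrams with vectors
$\lfloor(y+y')/2\rfloor$ and $\lceil(y+y')/2\rceil$. The total number of cells is unchanged. For
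each $y_i$ and each $y_i-y_j$, the two new values have the same sum as the two old ones and
differ by at most $1$. So by convexity no term increases in total. If $|y_i-y_i'|\geq2$, the
total of the terms $\ln y_i!$ drops by at least $\ln(r/(r-1))>1/(2n)\geq2\eps$, where
$r=\max(y_i,y'_i)$. This proves the assertion for rows, and conjugation gives it for columns.
\end{proof}

In particular, a $\theta$-good diagram with $n'\leq n$ cells has dimension exactly $D(n')$.
Indeed, another diagram with $n'$ cells and at least the same dimension would also be
$\theta$-good, and the two would not be nested.

For any $\theta$ we can find in polynomial time a diagram with value at most
$\min F_\theta+\eps/2$. Replace $\ln h$, for $h\in[2n]$, by a rational approximation with error
at most $\eps/(4n^2)$. This changes $F_\theta$ by at most $\eps/4$. The proof of (\ref{uncross})
works for any function in place of $\ln$, and the new values of $J$ are still positive by
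(\ref{Jbound}). So the rounded function is submodular on the lattice of order ideals of $[n]^2$.
A rational submodular function on the ideals of a given poset can be minimized in polynomial
time, see \cite{Sch}.

This procedure returns the empty diagram for $\theta=-1$ and the full square for $\theta=2n^3$.
By bisection we find $\theta<\theta'<\theta+\eps/(2n^2)$ for which it returns diagrams
$\Lambda^-$ and $\Lambda^+$ with $|\Lambda^-|\leq n<|\Lambda^+|$. Both are $\theta$-good. By
Lemma \ref{good}, $\Lambda^+$ is obtained from $\Lambda^-$ by adding $k$ cells in distinct rows
and columns. Each of these cells can be added to $\Lambda^-$ on its own, and their diagonals are
at pairwise distance at least $2$. The diagram $\Lambda^-$ has fewer than $\sqrt{2n}$ distinct
nonzero row lengths, so $k<\sqrt{2n}+1$. Thus $n'=|\Lambda^-|$ satisfies
$n-\sqrt{2n}<n'\leq n$, and $\dim\Lambda^-=D(n')$.

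Now order the $k$ cells by diagonals. Let $\Lambda$ be $\Lambda^-$ together with the first
$n-n'$ of them, and let $\Lambda'$ be $\Lambda^-$ together with the others. At most $r$ pairs
of cells, one from each group, are $r$ places apart in this order, and the diagonals of such a
pair are at distance at least $2r$. So (\ref{uncross}) and (\ref{Jbound}) give
$$F_\theta(\Lambda)+F_\theta(\Lambda')\ \leq\ F_\theta(\Lambda^-)+F_\theta(\Lambda^+)
+\sum_{r=1}^k\frac r{4r^2-1}\ \leq\ 2\min F_\theta+\frac18\ln n+O(1)\ .$$
Hence $F_\theta(\Lambda)\leq\min F_\theta+\frac18\ln n+O(1)$. Since $\Lambda$ has $n$ cells,
comparing it with a diagram of $n$ cells and dimension $D(n)$ gives
$\dim\Lambda=\Omega(n^{-1/8})\,D(n)$.\qed

\begin{thebibliography}{99}

\bibitem{AE}
A. Aggarwal, D. Elboim, On the maximal dimension of an irreducible representation of the
symmetric group, arXiv:2605.25995 (2026).

\bibitem{BB}
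R.M. Baer, P. Brock, Natural sorting over permutation spaces,
Math. Comp. 22 (1968) 385--410.

\bibitem{BMSW}
R.L. Bivins, N. Metropolis, P.R. Stein, M.B. Wells, Characters of the symmetric groups of degree
15 and 16, Math. Tables Aids Comput. 8 (1954) 212--216.

\bibitem{Bjo}
A. Bj\"orner, A $q$-analogue of the FKG inequality and some applications,
Combinatorica 31 (2011) 151--164.

\bibitem{CHKX}
J. Chen, X. Huang, I.A. Kanj, G. Xia, Strong computational lower bounds via parameterized
complexity, J. Comput. System Sci. 72 (2006) 1346--1367.

\bibitem{Cra}
D.A. Craven, On the irreducible character degrees of symmetric groups and their multiplicities,
arXiv:2410.01726 (2024).

\bibitem{Cyg}
M. Cygan, F.V. Fomin, \L. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk,
S. Saurabh, Parameterized Algorithms, Springer (2015).

\bibitem{DS}
V. Duzhin, E. Smirnov-Maltsev, On Young diagrams of maximum dimension,
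Commun. Math. 31 (2023), no. 3, 33--47.

\bibitem{ES}
F. Eisenbrand, G. Shmonin, Carath\'eodory bounds for integer cones,
Oper. Res. Lett. 34 (2006) 564--568.

\bibitem{GR}
L. Greengard, V. Rokhlin, A fast algorithm for particle simulations,
J. Comput. Phys. 73 (1987) 325--348.

\bibitem{IK}
O.H. Ibarra, C.E. Kim, Fast approximation algorithms for the knapsack and sum of subset
problems, J. ACM 22 (1975) 463--468.

\bibitem{IP}
R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT,
J. Comput. System Sci. 62 (2001) 367--375.

\bibitem{McK}
J. McKay, The largest degrees of irreducible characters of the symmetric group,
Math. Comp. 30 (1976) 624--631.

\bibitem{Onn}
S. Onn, Optimization over Young diagrams, arXiv:2009.05953 (2020).

\bibitem{Sch}
A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial
time, J. Combin. Theory Ser. B 80 (2000) 346--355.

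\bibitem{Sta}
R.P. Stanley, Enumerative Combinatorics, Volume 2, Cambridge University Press (1999).

\bibitem{VK}
A.M. Vershik, S.V. Kerov, Asymptotics of maximal and typical dimensions of irreducible
representations of a symmetric group, Funct. Anal. Appl. 19 (1985) 21--31.

\bibitem{VP}
A. Vershik, D. Pavlov, Numerical experiments in problems of asymptotic representation theory,
J. Math. Sci. 168 (2010) 351--361.

\end{thebibliography}

\end{document}
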